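# Short Proofs for Adjacent Critical Regions and Active Set Enumeration in Strictly Convex Multi-Parametric Quadratic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ahmadi-Moshkenani, Johansen and Olaru characterized the degeneracies that occur when the optimal active sets of two adjacent critical regions of a strictly convex multi-parametric quadratic program differ in more than one constraint, and based an enumeration algorithm on this result. This paper derives their characterization, under their hypotheses, from one short lemma on the constraints that are tight throughout a region. The same lemma shows that their exploration rules find the complete solution if the feasible parameter set is full-dimensional and every full-dimensional region with independent active constraints satisfies strict complementarity. An example shows that the last condition cannot be dropped, and a change to one rule removes it. Finally, a short perturbation argument proves the later connectivity theorem of Arnström and Axehill, without pivoting and without any non-degeneracy assumption.**

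## I. INTRODUCTION

The optimizer of a strictly convex multi-parametric quadratic program (mpQP) is affine on each of finitely many polyhedra, called critical regions [1]. Geometric methods compute these regions by crossing their facets [2]–[4], whereas combinatorial methods search among sets of constraints [5], [6]. In the absence of degeneracy, the active sets on the two sides of a facet differ in one constraint [2]. They can differ in many if the linear independence constraint qualification (LICQ) or strict complementarity slackness (SCS) fails.

The main result of Ahmadi-Moshkenani, Johansen and Olaru [7, Thms. 3 and 4] identifies the degeneracy behind each larger difference. The proofs draw on the facet theorem of [2] and on continuity of the optimizer and the multipliers. From this result the authors argue, partly by example, that a downward and upward search finds all critical regions. Arnström and Axehill [8, Thm. 1] later gave the cleanest statement of this kind known to us: the optimal sets satisfying LICQ are connected by single additions and removals, with no two consecutive violations of LICQ. Their proof combines geometric connectedness of the regions, an exchange lemma and a path-building procedure. The exchange lemma overlooks the signs of the multipliers (see the Appendix).

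This paper proves these results from the Karush-Kuhn-Tucker (KKT) conditions and elementary convexity alone. The simplification for [7] comes from following the constraints that are tight on a whole region. They can be read off at any relative interior point, and such a point can be taken next to the facet being crossed. The simplification for [8] comes from moving the right-hand side along a generic segment, on which the tight set exceeds the active set by at most one constraint. No exchange step is then needed.

Two claims of [7] do not hold as printed, and we prove corrected forms. Its algorithm can miss regions when a full-dimensional region violates SCS. Its auxiliary Theorem 5 also fails, although the pruning rule it was meant to justify is sound.

Several ingredients come from earlier work. The set of constraints tight on a region is the "superset" of [7]. Adding a tight constraint with a zero multiplier is used in [7] and [8], and the last step in our proof of Theorem 1(I) is that of [7]. Generic segments are a standard device. Perturbation of the right-hand side is used for parametric complementarity problems in [9], [10], and [10, Lemma 3.8] shows that adjacent complementary cones differ in at most two indices. The method of [10] fixes one perturbation and enumerates the sets that survive it. We perturb the two ends of a path separately, which reaches every optimal set satisfying LICQ.

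Section II fixes the notation. Section III contains the theorems and their proofs, Section IV gives examples that delimit them, and Section V concludes.

## II. OPTIMAL ACTIVE SETS AND CRITICAL REGIONS

Consider the problem

$$\min_z\ \tfrac12 z^THz\qquad\text{s.t.}\quad Gz\le Sx+W, \tag{1}$$

where $H$ is symmetric positive definite, $z\in\mathbb R^m$, $x\in\mathbb R^n$, and the constraints are indexed by $Q=\{1,\dots,q\}$. Redundant constraints and zero rows of $G$ are allowed. The set $X$ of feasible parameters is convex. For $x\in X$, the unique optimizer $z^*(x)$ determines the slack $s(x)=Sx+W-Gz^*(x)$ and the tight set $E(x)=\{k: s^k(x)=0\}$. We write $A+k$ for $A\cup\{k\}$ and $A-k$ for $A\setminus\{k\}$.

**Definition 1. Optimal active set:** A set $A\subseteq Q$ is *optimal at* $x$ if the KKT system

$$\begin{gathered}Hz+G^T\lambda=0,\qquad Gz+s=Sx+W,\qquad \lambda\ge0,\quad s\ge0,\\ s^k=0\ \ (k\in A),\qquad \lambda^k=0\ \ (k\notin A)\end{gathered} \tag{2}$$

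has a solution. In that case $z=z^*(x)$ and $s=s(x)$. These parameters $x$ form the *critical region* $CR_A$, a closed polyhedron. The set $A$ is *optimal* if $CR_A\neq\emptyset$.

**Definition 2. LICQ and SCS:** A set $A$ satisfies *LICQ* if the rows of $G$ indexed by $A$ are linearly independent. It satisfies *SCS* if, for some $x$, (2) has a solution with $\lambda^k>0$ for all $k\in A$ and $s^k>0$ for all $k\notin A$. This is the property tested by the linear program (6) of [7].

**Definition 3. Weakly inactive constraints:** For an optimal set $A$, let $\bar A\supseteq A$ be the set of constraints that are tight on all of $CR_A$. The elements of $\bar A\setminus A$ are *weakly inactive* for $A$. If there is one, then $A$ violates SCS.

**Definition 4. Adjacent regions:** Two full-dimensional regions are *adjacent* if their interiors are disjoint and their intersection $F$ has dimension $n-1$. We call $F$ their *common facet*, although it may be only part of a facet of either region.

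If $A$ satisfies LICQ, the equations in (2) determine affine functions $\lambda_A$ and $s_A$ on $\mathbb R^n$, and $CR_A$ is given by

$$\lambda_A^k(x)\ge0\ \ (k\in A),\qquad s_A^k(x)\ge0\ \ (k\notin A). \tag{3}$$

**Definition 5. Minimal representation:** The representation (3) is *minimal* if no facet of $CR_A$ is defined by two of its inequalities. This is the sense in which the proof of [7, Thm. 3] uses the term.

Three elementary facts will be used.

**(F1)** *If $\lambda$ is a KKT multiplier at $x$ and $\operatorname{supp}\lambda\subseteq B\subseteq E(x)$, then $B$ is optimal at $x$. In particular, this holds if $A\subseteq B\subseteq E(x)$ and $A$ is optimal at $x$.* The same $(z,\lambda,s)$ solves (2) for $B$.

**(F2)** *$E(y)=\bar A$ at every relative interior point $y$ of $CR_A$.* Convex combinations of solutions of (2) are solutions, so $s(x)$ is affine on $CR_A$. A nonnegative affine function that vanishes at a relative interior point vanishes on the whole region.

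**(F3)** *The regions of the sets satisfying LICQ cover $X$.* By Carathéodory's theorem for cones, a multiplier at $x$ can be chosen so that the rows in its support are independent. That support is optimal at $x$ by (F1).

## III. ADJACENCY AND ENUMERATION UNDER DEGENERACY

The characterization of adjacent regions follows from one observation.

**Lemma 1.** *Let $CR_A$ and $CR_{A'}$ be adjacent, and let $B$ be optimal on their common facet $F$. Then $\bar B=\bar A$ or $\bar B\supseteq A'$.*

*Proof:* Let $p$ be a relative interior point of $F$. The regions lie on opposite sides of the hyperplane spanned by $F$, and by convexity each contains a half-ball centred at $p$. Hence $(\operatorname{int}CR_A)\cup CR_{A'}$ is a neighbourhood of $p$. Since $p\in CR_B$, this neighbourhood contains a relative interior point $y$ of $CR_B$, and $\bar B=E(y)$ by (F2). If $y\in\operatorname{int}CR_A$, then $E(y)=\bar A$ by (F2). If $y\in CR_{A'}$, then $E(y)\supseteq A'$. ■

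The two parts of the next theorem are the two categories of [7], and they contain its Theorems 3 and 4 respectively.

**Theorem 1 (Characterization of adjacent regions):** *Let $CR_A$ and $CR_{A'}$ be adjacent critical regions of (1) with common facet $F$.*

*(I) Suppose that $A\setminus A'=\{a\}$ and $A'\setminus A=\{b\}$. Then $A\cup A'$ is optimal on $F$, and one of the following holds:*

- *a) $A\cup A'$ violates LICQ.*
- *b) $A\cup A'$ satisfies LICQ, and $A\cap A'$ is optimal on $F$ and violates SCS. Moreover, each of $A$ and $A'$ whose representation is minimal violates SCS.*

*(II) Suppose that $|A'\setminus A|\ge2$, and let $b\in A'\setminus A$. Then $A$ and $A+b$ are optimal on $F$, and at least one of them violates SCS. More precisely, either $b$ is weakly inactive for $A$, or every other element of $A'\setminus A$ is weakly inactive for $A+b$.*

*Proof:* All constraints of $A\cup A'$ are tight on $F$. By (F1), every set between $A$ and $A\cup A'$ is therefore optimal on $F$.

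(II) Apply Lemma 1 to $B=A+b$. If $\bar B=\bar A$, then $b\in\bar A\setminus A$. Otherwise $A'\setminus B\subseteq\bar B\setminus B$, and $A'\setminus B$ is nonempty.

(I) Suppose that $A\cup A'$ satisfies LICQ. On $F$, the multipliers of $A$ and $A'$ both solve $G^T\lambda=-Hz^*(x)$ with support in $A\cup A'$. They therefore coincide and are supported in $B=A\cap A'$. So $B$ is optimal on $F$ by (F1), and Lemma 1 puts $a$ or $b$ in $\bar B\setminus B$.

Furthermore, $\lambda_A^a$ and $s_A^b$ both vanish on $F$. Unless one of them is identically zero, they define the same facet of $CR_A$. Thus $A$ violates SCS if its representation is minimal, and the same argument applies to $A'$. ■

**Remark 1.** The facet-to-facet property [3] is not assumed. The violations of SCS in Theorem 1 hold on the entire critical region of the set concerned, as the test in [7] requires, and not only at the points of $F$.

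We now turn to the enumeration, which can be written as three rules.

---

**Algorithm 1** Downward and upward exploration

Start from a set that satisfies LICQ and has a full-dimensional region. For each optimal set $B$ found, test the candidates below and keep those that are optimal. Stop when no new set appears.

- **R1)** If $B$ satisfies LICQ and $CR_B$ is full-dimensional, test every $B+k$.
- **R2)** If $B$ satisfies SCS, test every $B-k$.
- **R3)** If $B$ violates SCS, test every subset of $\bar B$ that satisfies LICQ.

---

These are Phases II and III of [7, Alg. 1], taken to the depth prescribed in [7, Remark 2] and repeated until nothing new is found, with one change. In [7], R1 is applied only when $B$ satisfies both LICQ and SCS, in which case $CR_B$ is automatically full-dimensional by (3). We call that version the *original rules*. (In R3, [7] also pools the sets $\bar B$, which only adds candidates.)

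The passage from local steps to global statements uses a standard lemma.

**Lemma 2.** *Consider finitely many full-dimensional polyhedra in $\mathbb R^d$ whose union is convex. Let $N$ be open and convex, and let $Z$ be a finite union of affine subspaces of dimension at most $d-2$. Any two of the polyhedra that meet $N$ are joined by a chain of the polyhedra in which consecutive members share a point of $N\setminus Z$.*

*Proof:* Both polyhedra meet $N$ in sets with nonempty interior. Choose $u\in N\setminus Z$ in the first. Together with $u$, each subspace of $Z$ spans an affine subspace of dimension at most $d-1$. Choose $u'\in N$ in the second polyhedron outside all these spans. The segment $[u,u']$ lies in $N\setminus Z$. It is connected and is covered by the finitely many closed polyhedra, which gives the chain. ■

**Theorem 2 (Completeness):** *Let $X$ be full-dimensional. The full-dimensional regions of the sets satisfying LICQ cover $X$, and Algorithm 1 finds all these sets. If they all satisfy SCS, the original rules find them as well.*

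*Proof:* Lower-dimensional regions are nowhere dense. By (F3), the full-dimensional regions of the sets satisfying LICQ thus cover a dense subset of $X$. Being closed and finite in number, they cover $X$.

Apply Lemma 2 to these regions, with $N=\mathbb R^n$ and with $Z$ the union of the pairwise intersections of their distinct facet hyperplanes. A point outside $Z$ lies on at most one such hyperplane. Near that point, a region containing it coincides with $\mathbb R^n$ or with a half-space bounded by that hyperplane. Consecutive regions $CR_A$ and $CR_{A'}$ of a chain therefore share an interior point or are adjacent. It suffices to show that $A'$ is found whenever $A$ is.

Put $F=CR_A\cap CR_{A'}$. Some found set $B$ is optimal on $F$ and has $\bar B\supseteq A'$. Indeed, if $\bar A\supseteq A'$, take $B=A$. By (F2), this includes the case of a shared interior point. Otherwise take $B=A+b$ with $b\in A'\setminus\bar A$. This set is optimal on $F$ by (F1) and is found by R1. Since $\bar B\ne\bar A$, Lemma 1 gives $\bar B\supseteq A'$.

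Choose such a set $B$ with the fewest elements. If it violates SCS, then R3 finds $A'$. If it satisfies SCS, then $B=\bar B\supseteq A'$. For any $k\in B\setminus A'$, the set $B-k\supseteq A'$ would be optimal on $F$ by (F1) and found by R2, contradicting the choice of $B$. Hence $B=A'$.

Under the hypothesis of the last assertion, the two versions of R1 coincide. ■

If sets with lower-dimensional regions are expanded too, the SCS test and R3 can be discarded. This is the content of [8, Thm. 1], which we prove next.

**Theorem 3 (Connectivity):** *Any two optimal sets $A$ and $A'$ of (1) that satisfy LICQ are joined by a sequence of optimal sets in which any two consecutive sets differ in one constraint and at least one of the two satisfies LICQ.*

*Proof:* Replace $Sx+W$ by a free parameter $w\in\mathbb R^q$. Let $K_C$ and $E(w)$ denote the critical regions and tight sets of this larger problem. If $C$ satisfies LICQ, the map

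$$\big((\lambda^k)_{k\in C},\ (s^k)_{k\notin C}\big)\ \longmapsto\ w=s-GH^{-1}G^T\lambda,$$

with the remaining entries of $\lambda$ and $s$ set to zero, is block triangular and invertible. It carries the nonnegative orthant onto $K_C$. Hence $K_C$ is full-dimensional, and its points with $|E(w)\setminus C|\ge2$ lie in finitely many subspaces of dimension $q-2$. Let $Z$ be the union of these subspaces over all such $C$. By (F3), these cones $K_C$ cover the convex set of feasible $w$.

Let $A$ be optimal at $x$ and $A'$ at $x'$, and let $I$ be the segment from $Sx+W$ to $Sx'+W$. Choose an open convex neighbourhood $N$ of $I$ that misses each of the finitely many closed sets $K_C$, $C\subseteq Q$, that miss $I$. Then every $C$ for which $K_C$ meets $N$ is optimal for (1).

Lemma 2 gives sets $A=C_0,\dots,C_r=A'$ satisfying LICQ and points $w_i\in K_{C_{i-1}}\cap K_{C_i}$ in $N\setminus Z$. The set $E(w_i)$ is optimal at $w_i$ by (F1). It contains $C_{i-1}$ and $C_i$, and it exceeds each by at most one element because $w_i\notin Z$. All sets in

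$$C_0,\ E(w_1),\ C_1,\ E(w_2),\ \dots,\ C_r$$

are optimal for (1) by the choice of $N$. Deleting consecutive repetitions gives the required sequence. ■

**Remark 2.** Every set in this sequence is optimal at some point of $[x,x']$. Theorem 3 therefore remains valid when the parameters are restricted to a convex set, as in [8]. The linear cost term allowed there is removed by an affine shift of $z$.

## IV. EXAMPLES

The following examples, all with $H=I$, explain the hypotheses above and the two departures from [7].

**Example 1 (Minimality in Theorem 1):** Take the constraints $z_1\ge x$ and $z_2\ge-x$. The regions of $\{1\}$ and $\{2\}$ are $x\ge0$ and $x\le0$. Both sets satisfy SCS, and their union satisfies LICQ. On the first region $\lambda^1=s^2=x$, so two inequalities of (3) define the same facet. The minimality hypothesis of [7, Thm. 3] must therefore be read as in Definition 5. The other conclusion of Theorem 1(I) still applies: $\emptyset$ is optimal at $x=0$ and violates SCS.

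**Example 2 (The original rules can miss a region):** Take, in this order,

$$z_1\ge x,\qquad z_2\ge x-1,\qquad z_3\ge x-2,\qquad z_2+z_4\ge x-1.$$

The matrix $G$ is nonsingular, so LICQ always holds and no constraint is redundant. With $t_+=\max\{t,0\}$,

$$z^*(x)=\lambda(x)=\big(x_+,\ (x-1)_+,\ (x-2)_+,\ 0\big),\qquad s^4(x)=(1-x)_+ .$$

Only $\emptyset$ and $\{1\}$ satisfy SCS. From them the original rules reach $\{1,2\}$ and $\{1,4\}$, with regions $[1,2]$ and $\{1\}$. Both sets have $\bar B=\{1,2,4\}$. Rule R3 adds only $\{1,2,4\}$, whose region is $[1,2]$, and the search stops. The set $\{1,2,3\}$ is never tested, and the half-line $x>2$ is left uncovered. Algorithm 1 finds this set by applying R1 to $\{1,2\}$.

**Example 3 (Supersets of a set violating LICQ):** According to [7, Thm. 5], an optimal set that violates LICQ and has an optimal proper superset must violate SCS. Take

$$z_1\ge1+x_1,\qquad z_1\ge1-x_1,\qquad z_2\ge x_2 .$$

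The set $\{1,2\}$ violates LICQ. It satisfies SCS, since $\lambda=(\tfrac12,\tfrac12,0)$ and $s^3=1$ solve (2) at $x=(0,-1)$. Nevertheless, $\{1,2,3\}$ is optimal at $x=(0,1)$.

By (F2), the claim becomes true if the superset is optimal at a relative interior point of the smaller set's region. Its purpose in [7] was to avoid adding constraints to sets that violate LICQ, and Theorems 2 and 3 justify that rule directly.

## V. CONCLUSION

For a strictly convex mpQP, both categories of degenerate adjacency follow from comparing the tight constraints of three regions near a point of a common facet. When the feasible parameter set is full-dimensional, the same comparison proves that the downward and upward exploration is complete, provided that it expands every full-dimensional region satisfying LICQ. Connectivity of all optimal sets satisfying LICQ follows from one generic segment in the space of right-hand sides.

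## APPENDIX

### THE EXCHANGE STEP IN THE EARLIER CONNECTIVITY PROOF

Lemma 4 of [8] concerns two sets $A$ and $A'$ that satisfy LICQ and have intersecting regions. It asserts that if $i\in A'$ and $A+i$ violates LICQ, then $A+i-j$ is optimal and satisfies LICQ for some $j\in A\setminus A'$.

Let $H=I$ and $v=(1,1,1)^T$, and impose the parameter-independent constraints $g_k^Tz\ge g_k^Tv$. Here $g_1,g_2,g_3$ are the unit vectors, $g_4=(2,1,0)^T$ and $g_5=(-2,0,1)^T$. Since

$$v=g_1+g_2+g_3=g_1+g_4+g_5,$$

the optimizer is $v$, and both $A=\{1,2,3\}$ and $A'=\{1,4,5\}$ are optimal and satisfy LICQ. Take $i=4$. Removing $j=3$ leaves a dependent set. Removing $j=2$ leaves $\{1,3,4\}$, which is not optimal because the unique representation $v=-g_1+g_3+g_4$ has a negative coefficient. The lemma thus fails as stated. The theorem it was used for is true, as Theorem 3 shows.
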